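# Perturbing only the largest employers: when an employment total has a uniformly best private release

Claude

*Autonomous unpublished manuscript*

**Abstract.** The employer-employee privacy policy of Haney et al. protects each establishment's employment up to a factor $1+\alpha$. We ask whether a cell total can be protected by perturbing only its largest establishments, and whether any mechanism can do better. Our algorithm draws one random number, uses it to enlarge the largest establishment or to top-code the largest few, and publishes the sum. We work with the metric form of the policy, in which counts are real and the guarantee scales with distance. A parameter $\lambda$ measures the relative noise required.

Under Gaussian privacy with $\lambda\le 1/3$, the algorithm is exactly optimal among median-unbiased mechanisms, on every database and for every loss that grows with the error. Under pure privacy with $\lambda=\ln(1+\alpha)/\epsilon\le 1$, it is within a factor $e^{\lambda/7}$ of optimal in the same sense. For a cell with at least two establishments, a uniformly most accurate purely private upper confidence bound with miscoverage $\beta\le 1/2$ exists if and only if $\lambda\le 2$ and $\beta\le\frac12(1+\lambda)^{-1/\lambda}$.

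## 1 Introduction

This paper concerns the basic cell of an employer-employee table: the number of jobs in a publicly known set of establishments. Haney et al. [11, 12] protect such data with a Blowfish policy [13] that hides one worker, or a change by a factor $1+\alpha$ in one establishment. Their Log-Laplace mechanism has error proportional to the cell total. Their two mechanisms based on smooth sensitivity [15] have error proportional to the largest establishment. Webb et al. [16] extend the policy to Gaussian privacy [8] and to scales other than the logarithm.

General tools improve on these mechanisms but do not identify a best one. The PolyPlace noise of Hladík and Tětek [14] brings smooth sensitivity close to Laplace noise as the smoothing parameter tends to zero. The inverse sensitivity mechanism [1] and its piecewise Laplace refinement [9] adapt to each database, but lose a factor of two in the exponent. Instance optimality results such as [1, 6] hold up to constant or logarithmic factors.

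Exact optimality for a whole family of losses is known when the sensitivity does not depend on the data. Examples are the geometric mechanism for counts [10], private tests and confidence bounds for binomial data [3], and log-concave additive noise [2]. For sums under ordinary differential privacy, universal optimality in the Bayesian sense of [10] is impossible [4].

The multiplicative policy has a special feature. The cheapest way to raise a total is to enlarge the largest establishment, and the cheapest way to lower it is to top-code. We make one of these two moves, by a random amount, and publish the resulting total with no further noise. A mechanism that meets the group privacy lower bound at every threshold must have exactly this output distribution. The question is whether the distribution is private, given that the smaller establishments enter the sum unchanged. Our contributions are:

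- Under Gaussian metric privacy, it is private with no loss in the privacy parameter, for every concave protection width of slope $\lambda\le1/3$. It is therefore the best median-unbiased mechanism for all databases and losses at once (Theorem 4.2). We know of no earlier exact result of this kind for a sum with data-dependent sensitivity.
- Under pure metric privacy the lower bound cannot be met exactly. For $\lambda\le 1$, a small change to the noise comes within a factor $e^{\lambda/7}$ of it (Theorem 4.4). This factor is below $1.014$ when $\alpha=0.1$ and $\epsilon=1$. The algorithm satisfies the Blowfish policy of [11].
- For the pure metric form of that policy, we determine exactly when a uniformly most accurate upper confidence bound exists (Theorem 4.5). For $\lambda\le2$, one exists at every confidence level of 82% or more.

The optimality statements compare mechanisms whose guarantee scales with distance on real-valued counts. Against mechanisms that satisfy only the integer policy graph we prove a weaker comparison (Proposition 5.1).

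**Organization** Section 2 fixes the notions of privacy and accuracy. Section 3 gives the lower bounds, and Section 4 gives the algorithm and its guarantees. Section 5 compares it with earlier mechanisms. Proofs are in the appendix.

## 2 Preliminaries

**Cells** A cell has $n$ establishments, selected by public attributes. A database is a vector $x\in[0,\infty)^n$, where $x_i$ counts the workers of establishment $i$ who match the query. We write $q(x)=\sum_i x_i$ and $m=\max_i x_i$. Mechanisms have real outputs.

**Privacy** A width function says how much uncertainty an establishment of a given size is owed.

**Definition 2.1 (Width)** *A width is a continuously differentiable, concave, nondecreasing function $w:[0,\infty)\to(0,\infty)$ with slope $\lambda:=w'(0)>0$. It defines*
$$\psi(u)=\int_0^u\frac{dy}{w(y)},\qquad \theta_i=\psi(x_i),\qquad \rho(x,y)=\sum_i|\psi(x_i)-\psi(y_i)|.$$
*The width is affine if $w(u)=\lambda(u+\gamma)$ for some $\gamma>0$.*

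Let $\Phi$ and $\phi$ be the standard normal distribution function and density.

**Definition 2.2 (Metric privacy, after [5, 8])** *A mechanism $\mathcal M$ is purely private if, for all databases $x,y$ and Borel sets $O$,*
$$\Pr[\mathcal M(x)\in O]\le e^{\rho(x,y)}\Pr[\mathcal M(y)\in O].$$
*It is Gaussian private if, for all $x,y,O$,*
$$\Pr[\mathcal M(x)\in O]\le \Phi\big(\Phi^{-1}(\Pr[\mathcal M(y)\in O])+\rho(x,y)\big).$$

In the policy graph $G$ of [11], an edge changes one establishment. It adds or removes a worker, changes the count of each worker type by a factor of at most $1+\alpha$, or changes a private attribute that our query ignores. We impose the factor $1+\alpha$ in both directions, as the analysis in [11] does. A mechanism is $(\epsilon,G)$-Blowfish private if its output probabilities change by a factor of at most $e^\epsilon$ across each edge.

The *metric form* of this policy is the affine width with
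$$\gamma=1/\alpha,\qquad \lambda=\ln(1+\alpha)/\epsilon. \tag{1}$$
Across an edge, $x_i+\gamma$ changes by a factor of at most $1+\alpha$, so $\rho\le\epsilon$. Pure privacy therefore implies $(\epsilon,G)$-Blowfish privacy. The shift $\gamma$ is the one used by Log-Laplace, which is itself purely private.

Gaussian establishment privacy [16] asks for $\mu$-Gaussian privacy whenever a transform $\psi_0$ of one count moves by at most $d$. It follows from Definition 2.2 with $w=d/(\mu\psi_0')$. The transform $\ln(u+a)$ gives a width with $\lambda=d/\mu$, and $\sqrt{u+a}$ gives one with $\lambda=d/(\mu\sqrt a)$.

**Accuracy** A constant mechanism is perfect on one database. To compare mechanisms database by database, we require them to be centered.

**Definition 2.3 (Median-unbiasedness and loss)** *$\mathcal M$ is median-unbiased if $\Pr[\mathcal M(x)\ge q(x)]$ and $\Pr[\mathcal M(x)\le q(x)]$ are both at least $1/2$ for every $x$. A loss at $x$ is a function $\ell:\mathbb R\to[0,\infty)$ that vanishes at $q(x)$, is nonincreasing to its left, and is nondecreasing to its right.*

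This covers absolute, squared and relative error, and the probability of missing any given interval around the truth.

**Definition 2.4 (Upper confidence bound)** *$\mathcal M$ is a $\beta$-upper bound if $\Pr[\mathcal M(x)<q(x)]\le\beta$ for every $x$. A private $\beta$-upper bound is uniformly most accurate if, among all such bounds, it minimizes $\Pr[\mathcal M(x)\ge t]$ for every $x$ and every $t>q(x)$.*

## 3 Limits on Accuracy

### 3.1 The Cheapest Way to Move a Total

Extend $w$ to $J=(-w(0)/\lambda,\infty)$ by setting $w(u)=w(0)+\lambda u$ for $u<0$. Then $\psi$ is an increasing bijection from $J$ onto $\mathbb R$.

**Definition 3.1 (Lifting and top-coding)** *For a database $x$ and $z\in\mathbb R$, define a level $\tau=\tau(z)\in J$ and a vector $x^z$ as follows.*

- *If $z\ge0$, let $\psi(\tau)=\psi(m)+z$, and replace one largest entry of $x$ by $\tau$.*
- *If $z<0$, let $\tau$ solve $\sum_i(\psi(x_i)-\psi(\tau))_+=-z$, and replace each $x_i$ by $\min(x_i,\tau)$.*

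*Write $Q_x(z)=\sum_i x_i^z$.*

In both cases $\rho(x,x^z)=|z|$. Call an index $i$ *untied* if $x_i$ is positive and differs from every other entry.

**Lemma 3.2** *(a) $Q_x$ is strictly increasing, with $Q_x'(z)=w(\tau(z))$, and its range contains $[0,\infty)$. Denote its inverse by $D_x$.*

*(b) Let $i$ be untied, and put $v(z)=w(x_i^z)/w(\tau(z))$. For all but finitely many $z$,*
$$\partial Q/\partial\theta_i=v(z)\,\partial Q/\partial z .$$
*The function $v$ is Lipschitz with values in $(0,1]$. Its decay rate $h=-v'/v$ lies in $[0,\lambda]$ and is nonincreasing on $(0,\infty)$.*

*(c) For $t\ge0$, the map $x\mapsto D_x(t)$ is 1-Lipschitz for $\rho$, and $|D_x(t)|$ is the distance from $x$ to the nearest database with total $t$.*

By (c), $D_x$ is a signed version of the inverse sensitivity of [1]. By (b), a change in any one establishment has the same effect on the total as a change in $z$ that is no larger. This is why randomizing $z$ can protect establishments that are left untouched.

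### 3.2 Lower Bounds

Let $F$ denote $\Phi$ under Gaussian privacy, and the standard Laplace distribution function under pure privacy. The next lemma is the usual group privacy argument; compare [1, 7].

**Lemma 3.3** *Let $\mathcal M$ be private in either sense.*

*(a) If $\mathcal M$ is median-unbiased, then*
$$\Pr[\mathcal M(x)\ge t]\ge F(-D_x(t))\ \text{ for } t>q(x),\qquad \Pr[\mathcal M(x)\le t]\ge F(D_x(t))\ \text{ for } 0\le t<q(x).$$

*(b) If $\mathcal M$ is a $\beta$-upper bound and $b=F^{-1}(1-\beta)$, then $\Pr[\mathcal M(x)\ge t]\ge F(b-D_x(t))$ for $t>q(x)$.*

A biased mechanism can beat (a) on some databases. It gains almost no coverage on average over the size of the largest establishment, as the following adaptation of the anti-concentration bound of [2] shows.

**Proposition 3.4** *Let $\mathcal M$ be any private mechanism. Fix $x$, $r>0$ and $N\ge1$, and let $y_j=x^{(2j-1)r}$. Then*
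$$\frac1N\sum_{j=1}^N\Pr\big[Q_{y_j}(-r)\le\mathcal M(y_j)<Q_{y_j}(r)\big]\le 2F(r)-1+\frac1N .$$

## 4 Algorithms

All our mechanisms are instances of one algorithm.

**Algorithm 1** Lift or Top-code

> **Require:** counts $x$, width $w$, noise density $f$, offset $b\ge0$
> **Ensure:** a protected total
> 1. Draw $Z$ from $f$ and set $z=Z+b$.
> 2. Compute $x^z$ as in Definition 3.1.
> 3. Return $\max(Q_x(z),0)$.

Step 2 needs one sort. Only the total is published; $\tau$ and $x^z$ must stay confidential. Independent runs on cells with disjoint sets of establishments keep the same guarantee. Cells that share establishments must share the privacy budget, and we claim no joint optimality for them.

### 4.1 A Criterion for Privacy

As in [14], we bound the privacy loss of an infinitesimal change and then integrate. For an untied index, with $v$ and $h$ as in Lemma 3.2, define the *score*
$$S(u)=v(u+b)\left(h(u+b)-\frac{f'(u)}{f(u)}\right). \tag{2}$$

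**Lemma 4.1** *Let $f$ be positive and locally Lipschitz, with $f'$ integrable.*

*(a) If every score satisfies $|S|\le1$ almost everywhere, then Algorithm 1 is purely private.*

*(b) If $f=\phi$ and every score satisfies $\mathbb E(S(Z)-c)_+\le\mathbb E(Z-c)_+$ for all real $c$, then Algorithm 1 is Gaussian private.*

For the largest establishment, $v=1$ and $h=0$, and the criterion reduces to the one for additive noise. The difficult case is a close runner-up, for which $v$ is near 1 and $h$ is positive.

### 4.2 Gaussian Privacy

**Theorem 4.2** *Let $w$ be a width of slope $\lambda\le1/3$. Algorithm 1 with $f=\phi$ is Gaussian private for every $b\ge0$. Moreover:*

*(a) For $b=0$, the resulting mechanism $\mathcal M^*$ is median-unbiased. For every Gaussian private median-unbiased $\mathcal M$, every database $x$ and every loss $\ell$ at $x$,*
$$\mathbb E\,\ell(\mathcal M^*(x))\le\mathbb E\,\ell(\mathcal M(x)).$$

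*(b) For $0<\beta\le1/2$ and $b=\Phi^{-1}(1-\beta)$, it is a uniformly most accurate Gaussian private $\beta$-upper bound.*

On every database, $\mathcal M^*$ also has coverage at least $2\Phi(r)-1$ in the sense of Proposition 3.4.

The runner-up's score does exceed the Gaussian score $u$ just to the right of zero. It falls below $u$ further out, and the proof shows that the net effect is a less dispersed distribution. This compensation can fail if the slope is large or the width is not concave.

**Proposition 4.3** *Let $n\ge2$. Let $w$ be affine with $\lambda\ge3$, or let $w$ be the non-concave function $\kappa\max(1,\alpha u)$ for any $\kappa,\alpha>0$. Then no Gaussian private mechanism has $\Pr[\mathcal M(x)\ge t]=\Phi(-D_x(t))$ for all $x$ and all $t>q(x)$.*

So it matters how worker and employer protection are combined. The lower bound is attained when the two widths are added and $\lambda\le1/3$. It is never attained when the larger of the two is used.

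### 4.3 Pure Privacy

Pure privacy bounds the score pointwise, so there is no such compensation. With Laplace noise and $b=0$, the runner-up's score approaches $1+\lambda$ for an affine width. One remedy is to flatten the center of the noise, much as PolyPlace does [14]:
$$f_\lambda(u)\ \propto\ \exp\!\Big(-|u|-\tfrac\lambda2(1-|u|)_+^2\Big).$$
This density can be sampled by rejection from the Laplace distribution.

**Theorem 4.4** *Let $w$ be a width of slope $\lambda\le1$. Algorithm 1 with $f=f_\lambda$ and $b=0$ is a purely private median-unbiased mechanism $\mathcal M^*$. For every purely private median-unbiased $\mathcal M$, every $x$ and every loss $\ell$ at $x$,*
$$\mathbb E\,\ell(\mathcal M^*(x))\le e^{\lambda/7}\,\mathbb E\,\ell(\mathcal M(x)).$$
*If $w$ is affine and $\lambda<1$, then $\mathbb E|\mathcal M^*(x)-q(x)|\le\frac{\lambda}{1-\lambda}(m+\gamma)$.*

The other remedy is to keep Laplace noise and use an offset large enough that $v$ has already decayed at the mode. This gives a confidence bound, and the condition on the offset turns out to be necessary for all mechanisms.

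**Theorem 4.5** *Let $w$ be affine, $n\ge2$ and $0<\beta\le1/2$. A uniformly most accurate purely private $\beta$-upper bound exists if and only if*
$$\lambda\le2\qquad\text{and}\qquad\beta\le\tfrac12(1+\lambda)^{-1/\lambda}. \tag{3}$$
*When (3) holds, Algorithm 1 with standard Laplace noise and $b=\ln\frac1{2\beta}$ is such a bound. For no $\lambda$ does a purely private mechanism attain all the bounds of Lemma 3.3(a).*

The bound on $\beta$ in (3) always exceeds $1/(2e)\approx0.184$, and tends to this value as $\lambda\to0$.

## 5 Comparison with Earlier Mechanisms

**Expected error:** We have run no experiments, and the comparison below is analytical. It uses the parameters (1). The last column takes $\alpha=0.1$, $\epsilon=1$, $m=1{,}000$ and $q=20{,}000$.

| Mechanism | Expected absolute error | Example |
|---|---|---|
| Log-Laplace [11], for $\lambda<1/2$ | $\frac{2\lambda}{1-4\lambda^2}(q+\gamma)$ | about 3,958 |
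| Smooth Gamma [11] | at least $8\sqrt2\,\alpha m/\epsilon$ | at least 1,131 |
| Smooth Laplace [11], with approximate privacy | at least $2\alpha m/\epsilon$ | at least 200 |
| Theorem 4.4 | at most $\frac{\lambda}{1-\lambda}(m+\gamma)$ | at most 107 |

The first three rows are first absolute moments of the noise specified in [11]. For the two smooth mechanisms we omit an independent centered term, which can only increase the error.

**Tails:** For large $m$ and small $\alpha$ and $\lambda$, PolyPlace [14] has the same leading constant as Theorem 4.4. However, both of its tails are polynomial. Our mechanism underestimates by more than $w(m)r$ with probability at most $\frac12e^{\lambda/7-r}$, so its advantage on that side is unbounded. Unlike the smooth sensitivity mechanisms, ours is centered in median and not in mean.

**The integer policy graph:** A mechanism that is only $(\epsilon,G)$-Blowfish private may exploit rounding and the discreteness of policy steps. At whole numbers of steps, it gains little on large establishments.

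**Proposition 5.1** *Use the parameters (1), and suppose that the query counts $K$ worker types. Let $\mathcal M$ be median-unbiased and $(\epsilon,G)$-Blowfish private on integer data. For an integer $k\ge1$, put $E^+=Q_x(k\epsilon)-q(x)$ and $E^-=q(x)-Q_x(-k\epsilon)$. On any data with counts $x$, each of the events*
$$\mathcal M-q\ \ge\ \frac{m-K\gamma}{m+\gamma}\,E^+,\qquad\qquad q-\mathcal M\ \ge\ \frac{E^-}{1+\alpha}-k(K+1)$$
*has probability at least $\frac12e^{-k\epsilon}$.*

For comparison, the mechanism of Theorem 4.4 overshoots by more than $E^+$ with probability at most $\frac12e^{\lambda/7-k\epsilon}$. The same bound holds for undershooting by more than $E^-$.

## 6 Conclusions

Randomly lifting or top-coding the largest establishments protects every establishment in a cell. Under Gaussian metric privacy with a concave width of slope at most $1/3$, no median-unbiased mechanism improves on it for any database or loss. Under pure metric privacy it is nearly optimal in the same sense for $\lambda\le1$, and for affine widths it gives a uniformly most accurate upper bound whenever one exists. We have not located the largest slope, between $1/3$ and $3$, at which the Gaussian lower bound is attained for affine widths.

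## A Proof of Lemma 3.2

**Proof:** By its defining equations, $\psi(\tau)$ is 1-Lipschitz in $z$ and in each $\theta_j$. As a function of $z$ it is strictly increasing and onto $\mathbb R$. Hence $Q$ is locally Lipschitz in $(\theta,z)$, and $\tau(z)$ equals an entry of $x$ for only finitely many $z$.

Fix any other $z$. Let $C$ be the set of entries replaced by $\tau$, and let $k=|C|$. Then
$$\psi(\tau)=\frac1k\Big(z+\sum_{j\in C}\theta_j\Big),\qquad Q=k\tau+\sum_{j\notin C}x_j .$$
The set $C$ is unchanged by small changes in $z$ or in an untied $\theta_i$.

(a) Since $\psi'=1/w$, we get $\partial\tau/\partial z=w(\tau)/k$ and $\partial Q/\partial z=w(\tau)$. The last expression is continuous, so the formula holds for every $z$. The limits of $Q_x$ at $\mp\infty$ are $n\inf J<0$ and $+\infty$.

(b) If $i\in C$, then $\partial Q/\partial\theta_i=w(\tau)$. Otherwise $\partial Q/\partial\theta_i=w(x_i)$. In both cases the derivative is $w(x_i^z)$, which proves the identity.

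If $x_i$ is the largest entry, then $v\equiv1$. Otherwise $v=1$ while $\tau\le x_i$, which happens only for $z<0$. Afterwards $v=w(x_i)/w(\tau)\le1$ and $h=w'(\tau)/k\in[0,\lambda]$. For $z>0$ we have $k=1$, and $w'(\tau(z))$ is nonincreasing by concavity.

(c) Let $y$ be $x$ with $\theta_i$ increased by $s$. By (b), $0\le\partial Q/\partial\theta_i\le\partial Q/\partial z$ almost everywhere in $(\theta_i,z)$. As $Q$ is locally Lipschitz, $Q_x(z)\le Q_y(z)\le Q_x(z+s)$. Hence $D_x(t)-s\le D_y(t)\le D_x(t)$. Changing one coordinate at a time gives the Lipschitz property.

If $q(y)=t$, then $D_y(t)=0$, so $\rho(x,y)\ge|D_x(t)|$. Equality holds for $y=x^{D_x(t)}$. This vector is a database, because $\tau<0$ would make every entry negative, contradicting $t\ge0$. □

## B Proofs of Lemma 3.3 and Proposition 3.4

Under either notion of privacy,
$$\Pr[\mathcal M(y)\in O]\le F\big(F^{-1}(\Pr[\mathcal M(x)\in O])+\rho(x,y)\big). \tag{4}$$
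For Gaussian privacy this is the definition. For pure privacy, follow the segment from $x$ to $y$ in the coordinates $\theta$ at unit speed, and let $p$ be the probability of $O$ along it. If $p$ is ever 0 or 1, it is constant. Otherwise $\ln p$ and $\ln(1-p)$ are 1-Lipschitz, so $|p'|\le\min(p,1-p)=F'(F^{-1}(p))$ almost everywhere. Thus $F^{-1}(p)$ is 1-Lipschitz, which is (4).

**Proof of Lemma 3.3:** The database $y=x^{D_x(t)}$ has total $t$ and lies at distance $|D_x(t)|$ from $x$. At $y$, the event in question has probability at least $F(0)$ in case (a), and at least $F(b)$ in case (b). Apply (4). □

**Proof of Proposition 3.4:** Let $t_j=Q_x(2jr)$. The interval belonging to $y_j$ is $[t_{j-1},t_j)$, because only the lifted entry moves. Put $a_j=\Pr[\mathcal M(y_j)<t_{j-1}]$.

We have $\rho(y_j,y_{j+1})=2r$ and $\sup_u\,(F(u+2r)-F(u))=2F(r)-1$. So (4) gives $\Pr[\mathcal M(y_j)<t_j]\le a_{j+1}+2F(r)-1$. The $j$th term of the sum is therefore at most $2F(r)-1+a_{j+1}-a_j$, and the differences telescope to at most 1. □

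## C Proof of Lemma 4.1

**Proof:** Truncation at zero is post-processing, so consider $T=Q_x(Z+b)$. Let $\chi:\mathbb R\to(0,1)$ be continuously differentiable, with $\chi'$ of compact support. Fix all coordinates except the $i$th, and put $P(\theta_i)=\mathbb E\chi(T)$.

The entries of $x^z$ are bounded below, and their sum is bounded wherever $\chi'(Q)\neq0$. Hence $|\chi'(Q)|\,w(x_i^z)$ is bounded, and $\chi(Q)$ is Lipschitz in $\theta_i$ uniformly in $z$. So $P$ is Lipschitz, and we may differentiate under the integral whenever $i$ is untied. This excludes only finitely many $\theta_i$.

Write $V(u)=v(u+b)$, so that (2) reads $Sf=-(Vf)'$. Lemma 3.2(b) and integration by parts give
$$P'=\int\frac{d}{du}\big[\chi(Q_x(u+b))\big]\,V(u)f(u)\,du=\mathbb E[\chi(T)S(Z)].$$
The boundary terms vanish because $f\to0$ at $\pm\infty$. For the same reason, $\mathbb ES(Z)=0$.

In case (a), $|P'|\le P$, so $\ln P$ is 1-Lipschitz.

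In case (b), take $c=-\Phi^{-1}(P)$ and use $\mathbb E(Z-c)_+=\phi(c)-c\Phi(-c)$:
$$P'\le cP+\mathbb E(S(Z)-c)_+\le cP+\phi(c)-c\Phi(-c)=\phi(\Phi^{-1}(P)).$$
The same argument for $1-\chi$ gives the same bound on $-P'$. So $\Phi^{-1}(P)$ is 1-Lipschitz.

Changing one coordinate at a time proves the inequality of Definition 2.2 with $\chi$ in place of the indicator of $O$. Such functions $\chi$ approximate that indicator in $L^1$ of the sum of the two output laws, and the inequality passes to the limit. □

## D Proof of Theorem 4.2

**Proof of privacy:** We verify Lemma 4.1(b). Put $V(u)=v(u+b)$ and $H=-V'/V$. Then $0<V\le1$ and $0\le H\le1/3$. Since $b\ge0$, $H$ is nonincreasing on $(0,\infty)$. The score satisfies
$$S=V\cdot(u+H)=uV-V',\qquad S\phi=-(V\phi)'.$$
Let $g(c)=\mathbb E(Z-c)_+=\phi(c)-c\Phi(-c)$. We must show that $\int(S-c)_+\phi\le g(c)$.

*Step 1: $c\le0$.* We have $S\ge uV\ge\min(u,0)$, so $(c-S)_+\le(c-u)_+$. Both $S(Z)$ and $Z$ have mean zero, and the claim follows. From now on $c>0$.

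*Step 2: the negative half-line.* For $u<0$ we have $S\le-V'\le1/3$, so $(S-c)_+\le(-V')(1-3c)_+$. Hence
$$\int_{-\infty}^0(S-c)_+\phi\le(1-V(0))\,\phi(0)\,(1-3c)_+\le(1-V(0))\,g(c).$$
The last step uses $g(c)\ge(\phi(0)-c/2)_+$, which holds by convexity, and $3\phi(0)>1/2$.

On the positive half-line, $(S-c)_+\le V(0)\,(S/V(0)-c)_+$. It therefore suffices to prove
$$\int_0^\infty(S-c)_+\phi\le g(c)\qquad\text{when } V(0)=1. \tag{5}$$

*Step 3: $c\ge1$.* Since $H$ is nonincreasing, $V(u)\le e^{-uH(u)}\le1/(1+uH(u))$. Thus
$$S\le\frac{u+H}{1+uH}\le\max(u,1).$$
So $(S-c)_+\le(u-c)_+$, and (5) follows.

*Step 4: $0<c<1$.* Write $V(c)=1-\delta=e^{-\eta c}$, where $0\le\eta\le1/3$. If $\eta=0$, then $H=0$ and $S=u$ on $(0,\infty)$, and (5) holds. So assume $\eta>0$.

Since $\int_c^\infty S\phi=V(c)\phi(c)$, the left side of (5) equals $g(c)-\delta\phi(c)+A+B$, where
$$A=\int_0^c(S-c)_+\phi,\qquad B=\int_c^\infty(c-S)_+\phi .$$
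We show that $A+B\le\delta\phi(c)$.

*Bound on $A$.* For $0<u<c$, using $0\le-V'\le1/3$,
$$S-c\le-V'-(c-u)\le(-V')\big(1-3(c-u)\big)\le(-V')\,e^{-3(c-u)}.$$
Also $\phi(u)\le\phi(c)e^{c-u}$, because $c<1$. The function $-V'=VH$ is nonincreasing, and $e^{-2(c-u)}$ is increasing in $u$. Chebyshev's integral inequality gives
$$A\le\phi(c)\int_0^c(-V')\,e^{-2(c-u)}\,du\le\delta\phi(c)\,\frac{1-e^{-2c}}{2c}\le(1-0.56c)\,\delta\phi(c).$$
In the last step, the fraction equals $\int_0^1e^{-2cr}dr$. This is convex in $c$, equals 1 at $c=0$, and is below $0.44$ at $c=1$.

*Bound on $B$.* The function $-\ln V$ is concave on $[0,\infty)$ and vanishes at 0. So for $u\ge c$ we have $V(u)\ge e^{-\eta u}$, and hence $S(u)\ge s(u):=ue^{-\eta u}$.

Put $u_*=4/(3\eta)\ge4$. The function $s$ is concave on $[0,u_*]$. Since $2e^{-2/3}>1$,
$$s(c)=c-c\delta,\qquad s(2c)\ge2ce^{-2/3}>c,\qquad s(u_*)\ge4e^{-4/3}>1>c .$$
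We split the range of integration into three parts.

- On $[c,2c]$, concavity puts $(c-s)_+$ below the chord from $c\delta$ to 0. This part contributes at most $\frac12c^2\delta\phi(c)\le0.5\,c\,\delta\phi(c)$.
- On $[2c,u_*]$ we have $s>c$, so this part contributes nothing.
- For $u\ge u_*$ we have $(c-s)_+\le c^2/(4s)\le c^2\eta\,e^{u/3}$. Moreover $\int_4^\infty e^{u/3}\phi=e^{1/18}\Phi(-11/3)<10^{-3}$. Since $\delta\ge\eta c/2$ and $\phi(c)>1/5$, this part contributes at most $0.01\,c\,\delta\phi(c)$.

Altogether $A+B\le(1-0.05c)\,\delta\phi(c)$. This proves (5), and hence privacy.

**Proof of (a):** Since $Q_x$ is increasing and $Q_x(0)=q(x)\ge0$, the mechanism is median-unbiased. Its tails are
$$\Pr[\mathcal M^*(x)\ge t]=\Phi(-D_x(t))\ \text{ for } t>q(x),\qquad \Pr[\mathcal M^*(x)\le t]=\Phi(D_x(t))\ \text{ for } 0\le t<q(x),$$
and it is never negative. By Lemma 3.3(a), it gives no more probability than $\mathcal M$ to any closed half-line that avoids $q(x)$. Taking increasing unions extends this to open half-lines.

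For $r\ge0$, the set $\{\ell>r\}$ is a disjoint union of at most two such half-lines. Integrating its probability over $r$ proves (a).

**Proof of (b):** The output is below $q(x)$ only if $Z+b<0$, which has probability $\beta$. For $t>q(x)$, the output is at least $t$ with probability $\Phi(b-D_x(t))$. This equals the bound of Lemma 3.3(b). □

## E Proof of Proposition 4.3

**Proof:** Take $x=(x_1,x_2,0,\dots,0)$ with $x_1>x_2>0$. For $t>q(x)$,
$$D_x(t)=\psi(t-x_2)-\psi(x_1),\qquad \frac{\partial D_x(t)}{\partial\theta_2}=-\frac{w(x_2)}{w(t-x_2)}. \tag{6}$$
These formulas do not need concavity. For an affine width, $w(t-x_2)=w(x_1)e^{\lambda D_x(t)}$.

Suppose such a mechanism exists. Choose $q(x)<t_1<t_2$, and put $a_j=D_x(t_j)$ and $v_j=w(x_2)/w(t_j-x_2)$. The interval $[t_1,t_2)$ has probability $p=\Phi(a_2)-\Phi(a_1)$. Gaussian privacy requires
$$\frac{\partial p}{\partial\theta_2}=v_1\phi(a_1)-v_2\phi(a_2)\le I(p),\qquad I:=\phi\circ\Phi^{-1}. \tag{7}$$

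For the affine width, let $x_2\to x_1$, $a_1\to0$ and $a_2=1/2$. The left side of (7) tends to $\phi(0)-e^{-\lambda/2}\phi(1/2)>0.31$. The limit of $p$ is below $0.2$, and $I(0.2)<0.29$. This is a contradiction.

For $w=\kappa\max(1,\alpha u)$, take $x_1<1/\alpha$ and $t_1=x_2+1/\alpha$. Then $a_1>0$, $v_1=1$ and $v_2=e^{-\kappa\alpha(a_2-a_1)}$. The function $I$ is concave with derivative $a_1$ at $\Phi(-a_1)$, so $I(p)\le\phi(a_1)-a_1\Phi(-a_2)$. Now (7) gives $v_2\ge a_1\Phi(-a_2)/\phi(a_2)$. As $a_2\to\infty$, the right side is asymptotic to $a_1/a_2$ while $v_2$ decays exponentially, again a contradiction. □

## F Proof of Theorem 4.4

**Proof:** We have $-f_\lambda'/f_\lambda=\operatorname{sgn}(u)\,a(u)$, where $a(u)=1-\lambda(1-|u|)_+\in[0,1]$.

For $u<0$, the score is $v\cdot(h-a)$, which lies in $[-1,1]$. For $u>0$, Lemma 3.2(b) gives $v\le e^{-uh}$ and $h\le\lambda$, so
$$0\le S=v\cdot(a+h)\le e^{-uh}\big(1+h-h(1-u)_+\big)\le e^{-uh}(1+uh)\le1 .$$
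Lemma 4.1(a) gives pure privacy. Symmetry of $f_\lambda$ gives median-unbiasedness.

Let $L$ be standard Laplace. Then $\mathbb E(1-|L|)_+^2=1-2/e<2/7$. By Jensen's inequality, $\mathbb E\exp(-\frac\lambda2(1-|L|)_+^2)\ge e^{-\lambda/7}$. Hence
$$f_\lambda(u)\le e^{\lambda/7}\cdot\tfrac12e^{-|u|}.$$
Every tail probability of $\mathcal M^*$ is therefore at most $e^{\lambda/7}$ times the bound in Lemma 3.3(a). The comparison of losses follows as in the proof of Theorem 4.2(a).

Now let $w$ be affine. For $z\ge0$ we have $Q_x(z)-q=(m+\gamma)(e^{\lambda z}-1)$. For $z<0$, Lemma 3.2(a) gives $q-Q_x(z)\le w(m)|z|=\lambda(m+\gamma)|z|$. Thus
$$\mathbb E|\mathcal M^*-q|\le e^{\lambda/7}\,\frac{m+\gamma}{2}\Big(\frac{\lambda}{1-\lambda}+\lambda\Big)=e^{\lambda/7}\Big(1-\frac\lambda2\Big)\frac{\lambda(m+\gamma)}{1-\lambda}\le\frac{\lambda(m+\gamma)}{1-\lambda}.$$
□

## G Proof of Theorem 4.5

**Proof:** Here $F$ is the Laplace distribution function and $b=\ln\frac1{2\beta}=F^{-1}(1-\beta)\ge0$. Condition (3) says that $\lambda\le2$ and $e^{\lambda b}\ge1+\lambda$.

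*Sufficiency.* For $u<0$ we have $|S|\le|h-1|\le1$, because $0\le h\le2$. For $u>0$ there are two cases. The largest establishment has $S=1$. Any other has $h=\lambda$ and $v(u+b)\le e^{-\lambda b}$, so $0\le S\le e^{-\lambda b}(1+\lambda)\le1$.

By Lemma 4.1(a) the algorithm is purely private. As in the proof of Theorem 4.2(b), it is a $\beta$-upper bound and attains Lemma 3.3(b).

*Necessity.* We first show that each single inequality in Lemma 3.3(b) can be approached. Fix $t_0>0$ and $\delta\in(0,1)$. Let $\mathcal M'$ output $t_0$ with probability $F\big((1-\delta)D_x(t_0)-b-\delta\big)$. Otherwise let it output $\psi^{-1}\big(\psi(q(x))+(L+R)/\delta\big)$, where $L$ is an independent standard Laplace variable and $R$ is a constant.

The coin has privacy loss at most $(1-\delta)\rho$, by Lemma 3.2(c) and because $\ln F$ and $\ln(1-F)$ are 1-Lipschitz. The second output has privacy loss at most $\delta\rho$, because $\partial\psi(q)/\partial\theta_i=w(x_i)/w(q)\in(0,1]$. So $\mathcal M'$ is purely private.

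If $t_0<q(x)$, then $D_x(t_0)<0$. Hence $\Pr[\mathcal M'(x)<q(x)]\le F(-b-\delta)+F(-R)$ for every $x$. This is at most $F(-b)=\beta$ once $R$ is large, so $\mathcal M'$ is a $\beta$-upper bound.

Let $\mathcal M$ be uniformly most accurate. Compare it with $\mathcal M'$ for $t_0<t$, and let $\delta\to0$ and $t_0\uparrow t$. Together with Lemma 3.3(b), this gives
$$\Pr[\mathcal M(x)\ge t]=F(b-D_x(t))\qquad\text{for all } x \text{ and } t>q(x). \tag{8}$$

For the databases in (6), $\mathcal M(x)$ therefore has the continuous density
$$p_x(t)=\frac{e^{-|D-b|}}{2\,w(t-x_2)},\qquad D=D_x(t),$$
on $(q(x),\infty)$. Pure privacy bounds $|\partial\ln p_x(t)/\partial\theta_2|$ by 1. By (6), for $D\neq b$,
$$\frac{\partial\ln p_x(t)}{\partial\theta_2}=\frac{w(x_2)}{w(x_1)}\,e^{-\lambda D}\big(\operatorname{sgn}(D-b)+\lambda\big).$$
Letting $x_2\uparrow x_1$ yields $e^{-\lambda D}\,|\operatorname{sgn}(D-b)+\lambda|\le1$ for all positive $D\ne b$. Taking $D\downarrow b$ gives $e^{\lambda b}\ge1+\lambda$, and in particular $b>0$. Taking $D\downarrow0$ then gives $|\lambda-1|\le1$. This is (3).

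Finally, a mechanism attaining all the bounds of Lemma 3.3(a) would satisfy (8) with $b=0$, which we have just excluded. □

## H Proof of Proposition 5.1

**Proof:** By median-unbiasedness and group privacy, it suffices to find data within $k$ edges whose total differs from $q(x)$ by at least the stated amount.

*Upward.* In the largest establishment, replace the count $c$ of each of the $K$ types by $\lfloor(1+\alpha)c\rfloor$. This uses at most one edge. The new size $m'$ satisfies $m'\ge(1+\alpha)m-K$, that is, $m'-K\gamma\ge(1+\alpha)(m-K\gamma)$. After $k$ repetitions the total has grown by at least $((1+\alpha)^k-1)(m-K\gamma)$. Since $E^+=((1+\alpha)^k-1)(m+\gamma)$, the first claim follows.

*Downward.* Put $a_{ij}=(x_i+\gamma)(1+\alpha)^{-j}$ for integers $j\ge0$. Let $W$ be the sum of the $k$ largest of these numbers. They consist of the first $k_i$ terms for each $i$, where $\sum_ik_i=k$.

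Top-coding with $z=-k\epsilon$ divides each $x_i+\gamma$ by $(1+\alpha)^{r_i}$, for real $r_i\ge0$ with $\sum_ir_i=k$. Hence
$$E^-=\ln(1+\alpha)\sum_i\int_0^{r_i}(x_i+\gamma)(1+\alpha)^{-r}\,dr\le\alpha\sum_i\int_0^{r_i}a_{i,\lfloor r\rfloor}\,dr\le\alpha W .$$

In establishment $i$, apply the step $c\mapsto\lceil c/(1+\alpha)\rceil$ to all $K$ types, $k_i$ times. Each step uses at most one edge and takes a size $u$ to at most $u/(1+\alpha)+K$. This map has fixed point $K(1+\gamma)$, so the size falls by at least
$$\big(x_i-K(1+\gamma)\big)\big(1-(1+\alpha)^{-k_i}\big)\ge\frac{\alpha}{1+\alpha}\sum_{j<k_i}a_{ij}-(K+1)k_i .$$
Here we used $1-(1+\alpha)^{-k_i}\le k_i/(1+\gamma)$. Summing over $i$, the total falls by at least $\alpha W/(1+\alpha)-k(K+1)\ge E^-/(1+\alpha)-k(K+1)$. □
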